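# EXTENDING ONE-WAY SEQUENCES FROM THE LINE TO PARTIAL ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum separated distribution-free from mistake-bound learning by building, from any one-way function, a sequence of labeled strings in which each string yields all later ones but the later ones do not reveal its label. We ask which partial orders can take the place of the line in such a construction.

For black-box constructions, the answer is governed by a shatter function. Let $D$ be the least number such that the principal down-sets of the order cut out at most $Dm$ nonempty subsets of any $m$ elements. Define the cost of a construction as the length of a string plus the number of bits exchanged with the generator in computing one. Every order on $n$ elements has a construction of cost $O(kD\log^3 n)$, where $k$ is the seed length. We prove that every black-box construction has cost $\Omega(D)$ if the order has dimension two, and $D^{\Omega(1)}$ in any fixed dimension. In particular, Blum's sequence has no analogue on the $n$-point square grid, which costs about $\sqrt n$, whereas two-dimensional orders that exclude any one fixed pattern cost $O(k\log^3 n)$. Against a stronger predictor, which our construction also withstands, the bound $\Omega(D)$ holds for all orders.

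**Key words.** One-way functions, partial orders, shatter functions, random oracles

**AMS subject classifications.** 68Q17, 68Q32, 94A60, 06A07

## 1. Introduction.

The separation of the distribution-free and mistake-bound models by Blum [5] rests on a sequence of labeled strings $\sigma_1,\dots,\sigma_n$. From $\sigma_i$ one can jump to any later string in time polynomial in $\log n$ and the seed length. Yet all the later strings together do not help to predict the label of $\sigma_i$. The sequence is obtained from the Goldreich, Goldwasser, and Micali (GGM) tree [14], and it has since been used to separate private from on-line learning as well [10].

The same requirements make sense for any partial order. The string $\sigma_p$ should yield $\sigma_q$ whenever $p\le q$, and the strings $\sigma_p$ with $p\not\le q$ should together leave the label of $q$ unpredictable. The first order to try after the line is the plane. One might pair two independent sequences, putting $(\sigma_i,\sigma'_j)$ at position $(i,j)$ and taking the exclusive-or of the labels. This withstands any single string. However, the strings at $(i+1,j)$ and $(i,j+1)$ between them contain the string at $(i,j)$. Can a better construction avoid this? More generally, which orders can be made one-way?

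Constructions of this kind are studied in access control under the name of key assignment. Short keys suffice for every order if one uses RSA with exponents that grow with the order [1], or if one publishes a table as large as the order [3]. With only a generator and no table, the known methods divide the order into chains [11] or trees [12], or place it on the leaves of a binary tree [2]. That work optimizes within each family of schemes, and it does not bound what other schemes could achieve. Similarly, constrained pseudorandom functions for intervals follow from one-way functions [7, 9, 16], while richer constraints have generally needed stronger tools. Langrehr [17] showed that such functions do not imply key agreement in a black-box way, even with delegation. So one should not expect a lower bound by reduction to the theorem of Impagliazzo and Rudich [15].

In this paper we determine the cost of every two-dimensional order, over all black-box constructions, up to a factor of $O(k\log^3 n)$. The cost is given by the parameter $D$ of the abstract. In any fixed dimension $d$, we show that it lies between $\Omega(D^{1/(d-1)})$ and $O(kD\log^3 n)$. It follows that no black-box construction gives an exponentially large one-way grid: two strings suffice to break any candidate. This remains true if random access is dropped and only unit steps must be efficient. For orders of arbitrary dimension we prove the bound $\Omega(D)$ only against a stronger predictor, which may ask where the generator was evaluated.

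The upper bound combines known ingredients. We use a binary tree as in [2], and arrange its leaves by Welzl's method of low crossing number [19], as Bonnet et al. [8] did for adjacency labels. The main contribution is the lower bound, which shows that no other use of the generator does much better.

The lower bound holds for roughly the following reason. In an $N\times N$ grid, the $2N-1$ strings on the axes determine $N^2$ labels. Each label is shared by one string from each axis and is hidden from the strings beyond those two. If there were no generator, the chain rule for entropy would force the strings to be long, as in the bounds for key predistribution of Blundo et al. [6]. A generator defeats that count, since it lets short strings share as much entropy as they like. We therefore measure only the information that the holder of a string has about *the computation that created the strings*. There is little of this information. We show that it never increases as an observer learns more, and that each unpredictable label uses up a constant amount of it. Our observer also asks all likely queries, as in [4, 15].

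## 2. Definitions, notation, and background.

Throughout, $P$ is a partial order on $n\ge2$ elements. It has *dimension* at most $d$ if there are linear orders $\le_1,\dots,\le_d$ such that $p\le q$ exactly when $p\le_t q$ for all $t$. These are the finite sets of points in $d$-space, ordered coordinatewise. We write $H$ for entropy and $I$ for mutual information, both in bits.

We model the generator as a uniformly random function $G:\{0,1\}^k\to\{0,1\}^{2k}$. Algorithms are charged only for their calls to $G$. Against polynomially many calls, such a function is both one-way and pseudorandom. A polynomial attack in this model therefore rules out a fully black-box construction from either assumption [15]. Our lower bounds hold for every $k$, so they also cover calls on several input lengths, by padding and truncation.

DEFINITION 1. *A* scheme *for $P$ consists of a random seed $s$, drawn from a finite set independently of $G$, and two deterministic algorithms, each making at most $T\ge1$ calls to $G$.*

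(i) *Generate$(s,p)$ outputs a string $\sigma_p\in\{0,1\}^\ell$, whose last bit is the* label *of $p$.*

(ii) *Forward$(p,q,\sigma_p)$ outputs $\sigma_q$ whenever $p\le q$, for all $s$ and $G$.*

*The* cost *of the scheme is $c=\ell+3kT$.*

A *predictor for $q$* is a randomized algorithm that is given the strings $\sigma_p$ with $p\not\le q$, queries $G$, and guesses the label of $q$. We call a scheme *one-way* if, for every $q$, no predictor making at most $(10nc)^2$ queries is right with probability greater than $3/4$. The constant is deliberately weak, which strengthens the lower bounds. In these terms, Blum's sequence is a scheme of cost $O(k\log n)$ for a chain.

DEFINITION 2. *The* trace *of $q\in P$ on $U\subseteq P$ is $\{p\in U:p\le q\}$. We let $D(P)$ be the maximum, over nonempty $U$, of the number of distinct nonempty traces on $U$ divided by $|U|$.*

We always have $D(P)\ge1$, with equality for a chain. In the grid $\{1,\dots,N\}^2$, all $N^2$ points have different traces on the $2N-1$ points that have a coordinate equal to 1. So for the grid, $D>N/2$.

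We will also need a variant of $D$. List a set $U$ in two ways, as $u_1,\dots,u_m$ and as $v_1,\dots,v_m$. Each $q$ with a nonempty trace gives a *first pair* $(i,j)$, where $i$ is least with $u_i\le q$ and $j$ is least with $v_j\le q$. Let $\Lambda(P)$ be the maximum, over nonempty $U$ and the two lists, of the number of distinct first pairs divided by $m$. Then $1\le\Lambda(P)\le D(P)$.

Finally, recall the GGM tree. The root of a complete binary tree holds a uniform $k$-bit seed. If a node $v$ holds the value $z_v$, then its children hold the two halves of $G(z_v)$.

## 3. The cost of making an order one-way.

We begin with the construction and then turn to the lower bound. Let $h=\lceil\log n\rceil$, and place the elements of $P$, in some public arrangement, on the first $n$ leaves of a tree of depth $h$. Call a node *full for $p$* if every leaf under it carries an element $q\ge p$. Let $K(p)$ be the set of highest full nodes.

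**Scheme Tree-$P$**

1. The string $\sigma_p$ consists of the values $z_v$ for $v\in K(p)$, padded to a fixed length, followed by the last bit of the value at leaf $p$.
2. Generate computes these values downward from the root.
3. Forward$(p,q,\sigma_p)$ computes the values for $q$ downward from the nodes of $K(p)$.

Step 3 is possible because, when $p\le q$, every node that is full for $q$ is also full for $p$.

Suppose that each set $\{q:q\ge p\}$ occupies at most $r$ runs of consecutive leaves. A proper ancestor of a node in $K(p)$ lies above an endpoint of one of the runs, so there are at most $2rh$ such ancestors. Each has at most one child in $K(p)$. Thus $\ell\le2rhk+1$ and $T\le(2r+1)h$, and the cost is $O(kr\log n)$.

THEOREM 3.1. *For a suitable arrangement, Tree-$P$ has cost $O(kD(P)\log^3n)$. A predictor making $\tau$ queries is right with probability at most*
$$\tfrac12+\bigl(8n^2+\tau(h+1)\bigr)2^{-k}.$$
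*In particular, the scheme is one-way once $k$ exceeds a certain constant multiple of $\log n$.*

*Proof.* The arrangement comes from Welzl's reweighting argument [19], which we include to make the dependence on $D=D(P)$ explicit. Say that $p$ *cuts* a pair $\{q,q'\}$ if exactly one of $p\le q$ and $p\le q'$ holds. We claim that for any positive weights on $P$, any $w\ge2$ elements include a pair that is cut by at most a fraction $8D(\ln n)/w$ of the weight.

This is trivial if $w<4D$. Otherwise, draw $m=\lfloor w/(2D)\rfloor\ge w/(4D)$ elements independently according to the weights. A pair cut by more than a fraction $2(\ln n)/m$ of the weight escapes the sample with probability below $n^{-2}$. So some sample cuts all such pairs. There are at most $Dm+1<w$ traces on this sample, and hence two of the $w$ elements have the same trace. They form the required pair.

Now start with all weights equal to 1 and all elements active. Repeatedly choose such a pair of active elements, join it by an edge, double the weight of each element that cuts it, and deactivate one of its ends. The edges form a spanning tree. The final total weight is at most
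$$n\prod_{w=2}^n\Bigl(1+\frac{8D\ln n}{w}\Bigr)\le n\,e^{8D\ln^2n},$$
so each $p$ cuts $O(D\log^2n)$ edges. Arrange $P$ in depth-first order of this tree. Then $p$ cuts at most twice as many consecutive pairs as it cuts edges, which gives $r=O(D\log^2n)$.

For the second statement, choose all the node values independently, and define $G$ to agree with them and to be random elsewhere, resolving conflicts by a fixed priority among nodes. This experiment coincides with the real one unless two of the fewer than $4n$ values are equal, which has probability at most $8n^22^{-k}$.

Next, answer the queries of a predictor for $q$ as though the $h+1$ nodes on the path to leaf $q$ were absent. If $p\not\le q$, then $\sigma_p$ uses no value on that path. So the predictor's view is now independent of those values, and it is right with probability $1/2$. The change matters only if it queries one of them, which has probability at most $\tau(h+1)2^{-k}$. □

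The construction does not depend on $G$ being random. For any pseudorandom generator, a leaf value is pseudorandom given the values off its path [7, 9, 16]. We now state the lower bound.

THEOREM 3.2. *Every one-way scheme for $P$ has cost $c\ge\Lambda(P)/25$. If $P$ has dimension at most 2, then $c\ge D(P)/25$. If $P$ has dimension at most $d$, where $d\ge 2$, then*
$$c\ \ge\ \frac{D(P)^{1/(d-1)}}{25d^2}.$$

The proof uses the following lemma, which makes no mention of orders. A *dealer* is a deterministic algorithm that takes a random seed, independent of $G$, calls $G$, and outputs some strings.

LEMMA 3.3. *Suppose a dealer makes at most $t$ calls and outputs strings $\alpha_1,\dots,\alpha_m$ of length $\ell$ and strings $\beta_1,\dots,\beta_m$. Let $\Gamma$ be a nonempty set of pairs $(i,j)$. For each of them, let $A_{ij}$ and $B_{ij}$ be deterministic algorithms with one-bit output, making at most $T\ge 1$ calls, such that*
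$$\Pr[A_{ij}(\alpha_i)\ne B_{ij}(\beta_j)]\le\gamma.$$
*Let $0<\eta<1$. Then for each $(i,j)\in\Gamma$ there is an algorithm that sees only $\alpha_1,\dots,\alpha_{i-1}$ and $\beta_1,\dots,\beta_{j-1}$, makes at most $2m^2T^2/\eta^2$ queries, and guesses $B_{ij}(\beta_j)$. The error probability of these algorithms, averaged over $\Gamma$, is at most*
$$\gamma+2\eta+\sqrt{\frac{m\ell+2kt}{2|\Gamma|}}.$$

*Proof of Theorem 3.2 (assuming Lemma 3.3).* Take a set $U$ and two lists attaining $\Lambda=\Lambda(P)$, and let $\Gamma$ be the set of first pairs. The dealer generates $\sigma_u$ for all $u\in U$, so that $t=mT$, and it sets $\alpha_i=\sigma_{u_i}$ and $\beta_j=\sigma_{v_j}$. For each $(i,j)\in\Gamma$, choose an element $q$ with that first pair. Let $A_{ij}$ and $B_{ij}$ compute the label of $q$ by running Forward.

No earlier member of either list is at most $q$, so the algorithm given by the lemma is a predictor for $q$. With $\eta=1/20$, it makes at most $800m^2T^2\le(10nc)^2$ queries. For some $q$, its error is at most $1/10+\sqrt{c/(2\Lambda)}$. This is below $1/4$ if $c<\Lambda/25$, which proves the first statement.

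Now let $\le_1,\dots,\le_d$ realize $P$, and fix any $U$. For a nonempty trace $S$ on $U$, call its maxima $e_1,\dots,e_d$ in the $d$ linear orders its *extremes*. If $S$ is the trace of $q$, then $e_t\le_t q$ for each $t$, and therefore
$$S=\{p\in U:\ p\le_t e_t\text{ for all }t\}.$$
Thus a trace is determined by its set of extremes. If we list $U$ downward in $\le_t$ and downward in $\le_{t'}$, the first pair records $(e_t,e_{t'})$. For $d=2$ this shows that $\Lambda=D$.

For general $d$, form a graph on $U$ by joining two distinct elements if they are extremes of the same trace. If $e_t$ and $e_{t'}$ lie in $U'\subseteq U$, they are also the corresponding extremes of $S\cap U'$. So every $U'$ spans at most $\binom d2\Lambda|U'|$ edges. By repeatedly removing a vertex of least degree, we can order $U$ so that each vertex has at most $d(d-1)\Lambda$ later neighbors. The extremes of a trace form a clique of size at most $d$, and there are at most $|U|\,(d(d-1)\Lambda+1)^{d-1}$ nonempty cliques of that size. Hence $D\le(d^2\Lambda)^{d-1}$. □

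We now prove Lemma 3.3. The plan is to fix $i$, reveal the strings $\beta_j$ one at a time, and follow how much the holder of $\alpha_i$ still knows about the dealer that an observer does not. When revealing $\beta_j$ hardly changes this quantity, the observer can imitate the holder of $\alpha_i$.

*Proof of Lemma 3.3.* Let $F$ be the set of points at which the dealer calls $G$. Let $X$ consist of the seed and the answers to those calls. Then $X$ determines $F$, the values of $G$ on $F$, and all the strings.

An *observer* is a deterministic procedure that runs for a fixed number of steps. In each step, depending on what it has seen, it reads one of the dealer's strings, queries a point it has not queried before, or idles. Its record $E$ is called a *view*, and $Q(E)$ denotes the set of points it has queried. Fixing $X$ and some views amounts to fixing the seed and the answers recorded in them. So we have the following fact.

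(∗) *Given $X$ and any views, the values of $G$ outside $F$ and outside those views are independent and uniform.*

Let $V_i$ be the view obtained by reading $\alpha_i$ and running $A_{ij}$ for every $j$ with $(i,j)\in\Gamma$. Then $|Q(V_i)|\le mT$. For a view $E$, define
$$\psi_i(E)=I(V_i\,;X\mid E)\ \ge 0.$$

*Step 1: the initial values are small.* Let $E_i$ be the combined view $(V_1,\dots,V_{i-1})$. Applying the chain rule to the steps of $V_i$, and using (∗), we get
$$H(V_i\mid E_i)\le\ell+2k\,\mathbf E\,|Q(V_i)\setminus Q(E_i)|,$$
$$H(V_i\mid E_i,X)=2k\,\mathbf E\,|Q(V_i)\setminus(Q(E_i)\cup F)|.$$
Subtracting gives $\psi_i(E_i)\le\ell+2k\,\mathbf E\,|(F\cap Q(V_i))\setminus Q(E_i)|$. For different $i$, these are disjoint subsets of $F$. Therefore
$$\sum_i\psi_i(E_i)\le m\ell+2kt.\tag{1}$$

*Step 2: the values never increase.* Fix $i$, and write $V=V_i$ and $\psi=\psi_i$. Let $E$ be an observer's current view and $Y$ the outcome of its next step. Let $C$ be the event that this step queries a point of $Q(V)$. We claim that
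$$\psi(E)-\psi(E,Y)\ \ge\ \mathbf E\left[\mathbf 1_{\overline C}\,\log\frac{\Pr[Y\mid E,V]}{\Pr[Y\mid E]}\right]\ \ge\ 0.\tag{2}$$
The second inequality holds because $C$ is determined by $(E,V)$, so the middle term is an average of relative entropies.

For the first inequality, expand $I(V;X,Y\mid E)$ in two ways to obtain
$$\psi(E)-\psi(E,Y)=I(V;Y\mid E)-I(V;Y\mid E,X).$$
Let $C'\subseteq C$ be the event that the step queries a point of $Q(V)\setminus F$. Unless the step queries a point outside $F$, its outcome is determined by $(E,X)$. If it does query such a point, then by (∗) the outcome is uniform given $(E,X)$. Given $V$ as well, that outcome is determined on $C'$ and remains uniform otherwise. Hence
$$I(V;Y\mid E,X)=2k\Pr[C'].$$
On $C$ we have $\Pr[Y\mid E,V]=1$. So $I(V;Y\mid E)$ equals the middle term of (2) plus $\mathbf E[\mathbf 1_C\log(1/\Pr[Y\mid E])]$. Since this logarithm is nonnegative, it suffices to show that
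$$\mathbf E\left[\mathbf 1_{C'}\log\frac1{\Pr[Y\mid E]}\right]\ge2k\Pr[C'].\tag{3}$$

Fix a value $e$ of $E$ whose next step queries the point $x$. The event
$$\{E=e,\ \ x\notin F,\ \ x\in Q(V)\}$$
is preserved if we change $G(x)$ alone. Indeed, the dealer never calls $x$, so its run and its strings are unchanged. The view $e$ does not contain $x$, and the run producing $V$ is unchanged up to the moment when it asks $x$. Thus $Y$ is uniform given $E=e$ and $C'$. For any distribution $\pi$ on $\{0,1\}^{2k}$, the average of $\log(1/\pi(y))$ over uniform $y$ is at least $2k$. This proves (3), and with it (2).

*Step 3: the observer.* Put $\delta=\eta/(mT)$, and let $Q_{ij}$ be the set of points called by $B_{ij}(\beta_j)$. For each $i$, consider the following observer. Each phase is padded with idle steps to a fixed length.

**Algorithm Observe-$i$**

Start from the view $E_i$. For each $j$ with $(i,j)\in\Gamma$, in increasing order, do the following.

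1. *Search.* While some unqueried point lies in $Q_{ij}$ with probability at least $\delta$ given the current view, query the first such point. Call the resulting view $E_{ij}$.
2. *Reveal.* Read $\beta_j$ and run $B_{ij}(\beta_j)$, querying the points not already known. Call the sequence of outcomes $Y_{ij}$.

Let $\Delta_{ij}=\psi_i(E_{ij})-\psi_i(E_{ij},Y_{ij})$. By (2), no step of either phase increases $\psi_i$. So by (1),
$$\sum_{(i,j)\in\Gamma}\Delta_{ij}\le m\ell+2kt.\tag{4}$$

*Step 4: a small decrease gives near independence.* Fix $(i,j)\in\Gamma$. Write $E=E_{ij}$, $V=V_i$, and $Y_{ij}=Y=(Y^0,\dots,Y^T)$. We compare three distributions of $(E,V,Y)$. In all three, $(E,V)$ has its true distribution.

(i) Under $\mu$, the whole triple has its true distribution.

(ii) Under $\rho$, each $Y^r$ is drawn from its true distribution given only $E,Y^0,\dots,Y^{r-1}$. Thus $Y$ and $V$ are independent given $E$.

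(iii) Under $\nu$, we proceed as for $\rho$, except that a query to a point of $Q(V)$ receives the answer recorded in $V$. After a history of true probability zero, the draws are arbitrary.

By the chain rule, the relative entropy of $\mu$ with respect to $\nu$ is the sum of the middle terms of (2) over the steps of the Reveal phase. It is therefore at most $\Delta_{ij}$. By Pinsker's inequality, the statistical distance between $\mu$ and $\nu$ is at most $\sqrt{\Delta_{ij}/2}$.

The processes $\nu$ and $\rho$ agree until a point of $Q(V)\setminus Q(E)$ is queried. Under $\rho$, given $E$ and $V$, each such point is queried with probability less than $\delta$, because the Search phase has ended. There are at most $mT$ such points. So $\nu$ and $\rho$ are within distance $\eta$.

Now $A_{ij}(\alpha_i)$ is a function $a(V)$, and $B_{ij}(\beta_j)$ is a function $b(E,Y)$. Consequently,
$$\Pr_\rho[a(V)\ne b(E,Y)]\le\gamma+\eta+\sqrt{\Delta_{ij}/2}.\tag{5}$$

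*Step 5: the prediction.* The algorithm for $(i,j)$ runs Observe-$i$ until it has the view $E=E_{ij}$. This uses only the permitted strings. It then draws $\widetilde V$ from the distribution of $V_i$ given $E$, which needs no queries, and outputs $a(\widetilde V)$. The triple $(E,\widetilde V,Y)$ has distribution $\rho$, so (5) bounds the error.

Each query of a Search phase lands in the set being sought with conditional probability at least $\delta$, and at most $T$ of them can do so. A Search phase thus makes at most $T/\delta$ queries in expectation. In all, the expected number of queries is at most $m^2T+mT/\delta\le2m^2T^2/\eta$. Stopping when the count would exceed $2m^2T^2/\eta^2$ adds at most $\eta$ to the error. The lemma follows by averaging (5) over $\Gamma$, using (4) and the concavity of the square root. □

Notice that the lemma tolerates a constant probability of disagreement, and that it asks only that labels be computable. It therefore applies to constrained pseudorandom functions without delegation as well. We now return to the plane.

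COROLLARY 3.4. *Every one-way scheme for the $N\times N$ grid has cost at least $N/50$, and Tree-$P$ achieves cost $O(kN\log N)$. Moreover, let $0<\varepsilon<1$, and suppose a scheme for the grid has cost $c\le\varepsilon^2N/4$. Then for some $q$, a predictor using at most two strings and $O(c^4/\varepsilon^6)$ queries has error at most $\varepsilon$.*

*Proof.* The lower bound follows from $D>N/2$. For the upper bound, arrange the grid row by row, so that $r\le N$.

For the last statement, restrict the scheme to the lowest subgrid of side $N'=\lceil4c/\varepsilon^2\rceil$. Apply Lemma 3.3 as in Theorem 3.2, with $U$ the two axes of the subgrid and $\eta=\varepsilon/4$. For some $q=(x,y)$, the error is at most $\varepsilon/2+\sqrt{c/N'}\le\varepsilon$. Every axis string that the predictor needs can be computed from $\sigma_{(x+1,1)}$ or $\sigma_{(1,y+1)}$. □

The number of queries here does not depend on $N$. So an exponentially large grid of polynomial cost falls to a polynomial attack. The same is true if only the first string and the unit steps are required to use at most $T$ calls. The dealer then walks along the axes, so $t$ is unchanged, and the longer runs of $A_{ij}$ and $B_{ij}$ increase the predictor's queries only polynomially.

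In contrast, excluding a single pattern makes a two-dimensional order almost as cheap as a chain.

COROLLARY 3.5. *Let $\mathcal P$ be a class of orders of dimension at most 2, closed under taking induced suborders. Let $k$ exceed the multiple of $\log n$ in Theorem 3.1.*

(i) *If $\mathcal P$ omits some order of dimension at most 2, then its $n$-element members have one-way schemes of cost $O(k\log^3n)$.*

(ii) *Otherwise, the cost required by its worst $n$-element member is $\Omega(\sqrt n)$ and $O(k\sqrt n\log^3n)$.*

*Proof.* Marcus and Tardos [18] proved that for each permutation matrix $R$ there is a constant $a_R$ with the following property. Every $m\times m$ zero-one matrix with more than $a_Rm$ ones has a submatrix with ones wherever $R$ has them.

For (i), let $R$ represent an omitted order. Draw $P\in\mathcal P$ in the plane with distinct coordinates. The coordinates of a set $U$ of $m$ points divide the plane into $(m+1)^2$ half-open cells, and points in the same cell have the same trace on $U$. The matrix of occupied cells cannot contain $R$, since one point from each of the corresponding cells would give the omitted order. So $D(P)\le2a_R$, and Theorem 3.1 applies.

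For (ii), a trace is determined by its two extremes. So there are at most $\min(n,m^2)$ nonempty traces on $m$ points, and $D\le\sqrt n$. An order containing the grid of side $\lfloor\sqrt n\rfloor$ gives the lower bound. □

## 4. Allowing membership queries about the dealer.

We can remove the restriction on dimension by giving the predictor one more kind of query. For $U\subseteq P$, let $F_U$ be the set of points at which Generate calls $G$ when it produces the strings $\sigma_u$ for $u\in U$. A predictor *with membership queries* fixes a set $U$, and may then ask whether points of its choice belong to $F_U$. We count these queries together with its queries to $G$.

This is a real addition to the predictor's power, since a dealer could spell out its seed in its choice of calls. However, it is of no use against Tree-$P$. There, $F_U$ consists of the values at a fixed set of nodes. The proof of Theorem 3.1 applies unchanged if membership queries, too, are answered as though the path to $q$ were absent.

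THEOREM 4.1. *For every partial order $P$, a scheme that is one-way against predictors with membership queries has cost $c\ge D(P)/4$.*

*Proof.* Take a set $U$ of size $m$ attaining $D=D(P)$. Choose $q_1,\dots,q_r$, where $r=Dm$, with distinct nonempty traces $S_1,\dots,S_r$ listed in order of nonincreasing size. Then $S_i\setminus S_j$ is nonempty whenever $i<j$.

Let $Z$ consist of the strings $\sigma_u$ for $u\in U$, together with the table of $G$ on $F=F_U$. The table has at most $mT$ entries of $3k$ bits each, so $H(Z)\le mc+1\le2mc$.

For a function $R:\{0,1\}^k\to\{0,1\}^{2k}$, let $R[Z]$ be $R$ overwritten by this table. With the same seed, the generators $R[Z]$ and $G$ produce the same strings $\sigma_u$ for $u\in U$. The scheme is correct for every generator. So Forward$(u,q_j,\sigma_u)$, run with $R[Z]$, gives the same label for every $u\in S_j$. Call this label $f_j(Z,R)$.

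Let $R_1,\dots,R_r$ be uniformly random functions, independent of each other and of $Z$, and put $y_j=f_j(Z,R_j)$. Then
$$\sum_{j=1}^rH(y_j\mid y_{<j},R_{\le j})=H(y_1,\dots,y_r\mid R_1,\dots,R_r)\le H(Z)\le2mc.$$
Fix $j$ whose term is at most $2c/D$. The predictor for $q_j$ is as follows.

**Algorithm Predict**

1. Choose $R_1,\dots,R_{j-1}$ at random.
2. For each $i<j$, compute $y_i$ from a string $\sigma_u$ with $u\in S_i\setminus S_j$. To evaluate $R_i[Z]$ at $x$, ask whether $x\in F$. Use $G(x)$ if so, and $R_i(x)$ if not.
3. Draw $\widetilde Z$ from the distribution of $Z$ given $y_{<j}$ and $R_{<j}$.
4. Let $R_j$ equal $G$ outside $F$ and take fresh random values on $F$. Output $f_j(\widetilde Z,R_j)$, using a membership query for each evaluation of $R_j$.

This takes at most $2nT$ queries. By (∗), the function $R_j$ of Step 4 is uniform and independent of $(Z,R_{<j})$, as required. Also $R_j[Z]=G$, so $y_j$ is the true label of $q_j$.

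Given $y_{<j}$ and $R_{\le j}$, the variables $Z$ and $\widetilde Z$ are independent and identically distributed. If $\theta$ is the conditional probability that $y_j=1$, then the conditional probability of error is $2\theta(1-\theta)$. This is at most half the binary entropy of $\theta$. So the predictor errs with probability at most $c/D$, and one-wayness requires $c/D\ge1/4$. □

For example, against these predictors the grid $\{1,\dots,N\}^d$ of fixed dimension has cost $\Omega(N^{d-1})$, by taking $U$ to be the axes. Arranging the grid line by line gives cost $O(kN^{d-1}\log N)$.

## 5. Conclusion.

Blum's sequence is cheap because thresholds cut out only linearly many subsets of any sample. Among orders of bounded dimension, this property, up to polylogarithmic factors, is both necessary and sufficient for a one-way scheme of polylogarithmic cost. Whenever such a scheme exists, a single GGM tree with well-arranged leaves provides one.

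We have not shown that membership queries can be removed from Theorem 4.1. Without them, our bounds for the three-dimensional grid are about $N$ and $N^2$. In unbounded dimension the gap can be larger. Take $m$ minimal elements and, for each pair of them, one element lying above all the others. This order, which is related to broadcast encryption [13], has $D=\Omega(m)$ but bounded $\Lambda$. We conjecture that every one-way scheme for every order has cost $\Omega(D)$.

Our lower bounds also charge for calls as well as for length. It would be interesting to know whether the strings of a black-box one-way grid must themselves be long, even when each step may take time polynomial in the size of the grid.
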